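# The Optimal Data Layout for Communication-Efficient Parallel Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel decision tree algorithms divide the training matrix by rows, by columns, or into a grid. We determine how accurately a tree can be trained with a given amount of communication when the matrix may be divided in any balanced way and the machines may interact freely. Suppose that $N=Mn$ samples with $d$ attributes are stored on $M$ machines, and that the depth $D$ is fixed. We propose the *Affine Voting Decision Tree (AV-Tree)*, which places the data along the hyperplanes of a finite affine space. It sends $O(M^{1/D}\log(Nd))$ bits and chooses splits as accurately as one machine holding $nM^{1/D}$ samples. In contrast, for any fixed $\delta>0$, every data-parallel algorithm that sends at most $d^{1-\delta}$ bits is limited to the accuracy of $n$ samples. We then prove a matching lower bound over all layouts and all protocols. With a budget of $B\gtrsim M\log(Nd)$ bits, the optimal effective sample size is
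$$\min\Big\{N,\;B+nM^{1/D}\,(1+B/d)^{1-1/D}\Big\}.$$
This holds up to constant factors when $B\le d^{1-\delta}$, and up to logarithmic factors in general.

## 1 Introduction

A decision tree [Breiman et al. 1984; Quinlan 1986] is grown by choosing the most informative split at each node. When the data are spread over many machines, each choice requires communication, and the amount depends on how the data were divided. Three layouts are in use.

*Attribute-parallel*: Each machine stores some of the columns [Shafer et al. 1996; Abuzaid et al. 2016]. Attributes are scored locally, but the machines must be told which samples reach each node. The cost grows with the number of samples $N$.

*Data-parallel*: Each machine stores some of the rows [Panda et al. 2009; Ben-Haim and Tom-Tov 2010]. Samples are routed locally, but histograms must be added across machines. The cost grows with the number of attributes $d$. Fu et al. [2019] compare these two layouts.

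*Block-distributed*: Each machine stores one cell of a grid [Vasiloudis et al. 2019] and pays a part of both costs.

Meng et al. [2016] sought a cost that grows with neither $N$ nor $d$. Their data-parallel algorithm PV-Tree lets the machines vote for attributes and merges only the histograms of the winners. Its guarantee requires the local sample size $n=N/M$ to be large. This leaves two questions. Must an algorithm with so little communication lose the statistical benefit of the other machines' data? And is any of the three layouts the right one?

In this paper we answer both questions for trees of any fixed depth $D$. The optimal layout is none of the three, and it recovers a factor of order $M^{1/D}$ out of the lost factor $M$. Our algorithm, AV-Tree, has three steps. 1) *Affine placement*. Attributes are mapped to points of $\mathbb F_q^D$, where $q\approx M^{1/D}$, and machines are mapped to hyperplanes. 2) *Local voting*. At a node, $q+1$ machines that hold all the attributes on the path to that node each nominate one split. 3) *Best split identification*. The nomination with the highest score is accepted.

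Our main result is the converse. We bound the accuracy of every interactive protocol under every balanced assignment of matrix entries to machines. Together with the upper bounds, this gives the trade-off between communication and accuracy stated in the abstract. In particular, with many machines, the accuracy of the sequential algorithm requires about $\min\{N,Md\}$ bits under every layout.

The statistical lower bounds that we build on fix the layout in advance. For data divided by rows, see Shamir [2014], Braverman et al. [2016], and Dagan and Shamir [2018]; Amiraz et al. [2021] analyze voting in that setting. For data divided by columns, see Hadar et al. [2019] and Rahmani et al. [2025]. A general layout mixes the two situations row by row, so our proof needs ideas from both lines of work. One ingredient extends the two-party inequality of Liu et al. [2017] and Hadar et al. [2019] to any number of machines, with a constant that does not depend on that number.

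Minimizing communication over partitions of the input is a classical idea [Papadimitriou and Sipser 1984], as is the hyperplane design [Bose 1942]. The exponent $1/D$ is familiar from schemes that replicate items so that every $D$-tuple meets on some machine [Afrati and Ullman 2010; Beame et al. 2013; Maheri et al. 2026]. AV-Tree uses independent samples in place of replicas. Our lower bound makes no assumption that the relevant attributes meet anywhere.

## 2 Decision Tree

The training set consists of $N=Mn$ independent rows $(X,Y)$ from an unknown distribution $P$ on $\{1,\dots,b\}^d\times\{0,1\}$. The attributes may be arbitrarily dependent. A node $O$ at depth $t$ is an event defined by $t$ conditions of the form $X_j\le w$ or $X_j>w$. Its impurity is
$$\Phi(O)=P(O)\,\varphi\big(P(Y=1\mid O)\big).$$
Here $\varphi$ is either the binary entropy or $\varphi(p)=p(1-p)$. All our results hold for both choices.

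**Definition 2.1.** The gain of the split $(j,w)$ at $O$ is
$$G_j(w;O)=\Phi(O)-\Phi(O\cap\{X_j\le w\})-\Phi(O\cap\{X_j>w\}).$$
A complete binary tree of depth $D$ is *$\varepsilon$-greedy* if, at every internal node, the gain of its split is within $\varepsilon$ of the largest gain at that node. Trivial splits are allowed.

The two choices of $\varphi$ give the information gain and the variance gain of Meng et al. [2016]. Regression labels in $[0,1]$ are also covered, since replacing $Y$ by a coin with bias $Y$ changes no variance gain.

**Definition 2.2.** A *layout* assigns each entry of the $N\times d$ attribute matrix to one of $M$ machines, with $nd$ entries per machine. It is chosen before the data are drawn. Labels are available to all machines.

In a *$B$-bit protocol*, the machines write at most $B$ bits in total on a public board. They may use randomness and any number of rounds. The board, with any shared randomness, determines the next writer and the output. The protocol has *error $\varepsilon$* if, for every $P$, it outputs an $\varepsilon$-greedy tree with probability at least $2/3$. We write $\varepsilon^*(B)$ for the infimum of the error over all layouts and all $B$-bit protocols.

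A *grid layout* has $M_1$ equal row blocks and $M_2$ equal column blocks, where $M_1M_2=M$. It is data-parallel if $M_2=1$ and attribute-parallel if $M_1=1$.

Throughout, $D\ge2$, $b\ge2$ and $\delta\in(0,1)$ are fixed, $2\le M\le d$, $B\ge1$, and $d$ is sufficiently large in terms of $D$ and $\delta$. The positive constants $c,C$ depend only on $D,b,\delta$ and may change from line to line. Logarithms are natural.

One machine with $m$ complete rows achieves error $O(\sqrt{\log d/m})$. We therefore say that a protocol has *effective sample size* $m$ when its error has order $\min\{1,\sqrt{\log d/m}\}$.

## 3 AV-Tree

To score a split without help, a machine needs at most $D$ attributes: those on the path to the node, and the candidate. A machine that keeps a $1/q$ fraction of the attributes has room for $q$ times as many rows. AV-Tree makes $q$ as large as possible while keeping every set of $D$ attributes together on some machine.

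If $M<2^{D+1}$, one machine builds the tree from $n$ complete rows. Otherwise let $q$ be the largest prime with $2q^D\le M$, and proceed as follows.

*Affine Placement*: Spread the attributes as evenly as possible over the points of $\mathbb F_q^D$. Assign a different machine to each affine hyperplane. The hyperplanes fall into parallel classes, and each class partitions the points. Give each class its own group of $m=\lfloor nq/2\rfloor$ rows. The machine of a hyperplane $H$ stores the attributes located in $H$, on the rows of its class. The remaining entries fill the spare capacity and are never read.

*Local Voting*: The path to an internal node involves at most $D-1$ attributes, so their points lie in an affine subspace of dimension $D-2$. Choose one by a fixed rule. Exactly $q+1$ hyperplanes contain it, and together they cover $\mathbb F_q^D$. Each of these machines can tell which of its rows reach the node. It nominates the best split among its own attributes and reports the empirical gain to precision $1/m$.

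*Best Split Identification*: The nomination with the largest reported gain becomes the split of the node.

> **Algorithm 1** AV-Tree_FindBestSplit
>
> **Input:** node $O$
> 1. Choose a $(D-2)$-dimensional affine subspace containing the attributes that define $O$.
> 2. For each hyperplane $H$ containing this subspace, in parallel: machine $H$ selects its rows in $O$, and posts its best split and that split's rounded gain.
> 3. **Return** the posted split with the largest gain.

For example, take $D=2$ and $q=3$, and ignore the factors of two reserved for rounding. The plane $\mathbb F_3^2$ has twelve lines in four parallel classes. Each of twelve machines stores a third of the attributes on a quarter of the rows. Any two attributes are seen together on a quarter of the data, against a twelfth in the data-parallel layout.

## 4 Theoretical Analysis

We first state the guarantee for AV-Tree.

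**Theorem 4.1.** *AV-Tree sends at most $CM^{1/D}\log(Nd)$ bits. For every distribution, with probability at least $1-1/d$, its output is $\varepsilon$-greedy with*
$$\varepsilon=C\sqrt{\frac{\log d}{nM^{1/D}}}.$$

For the converse we need some notation. Fix a layout. For a set $S$ of $D$ attributes, let $n_i(S)$ be the number of rows in which machine $i$ holds all the entries indexed by $S$. The *local sample size* $\nu$ of the layout is the least $t\ge0$ such that $\max_i n_i(S)\le t$ for at least half of the sets $S$.

**Theorem 4.2.** *Let $B\le d^{1-\delta}$. On a layout with local sample size $\nu$, every $B$-bit protocol has error at least*
$$c\,\min\left\{1,\sqrt{\frac{\log d}{\nu+B}}\right\}.$$
*Every layout has $\nu\le2nM^{1/D}$. A grid layout with $M_2\ge2$ has $\nu=0$. For the data-parallel layout, the bound holds with $n$ in place of $\nu+B$.*

Thus AV-Tree is optimal up to a constant factor, over all layouts and protocols, for every budget from its own cost up to $\min\{d^{1-\delta},nM^{1/D}\}$. The next theorem covers larger budgets.

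**Theorem 4.3.** *Let $B\ge C_0M\log(Nd)$ for a sufficiently large constant $C_0$, and put*
$$m(B)=\min\Big\{N,\;B+nM^{1/D}(1+B/d)^{1-1/D}\Big\}.$$
*Then*
$$\frac{c}{\sqrt{m(B)}}\;\le\;\varepsilon^*(B)\;\le\;C\sqrt{\frac{\log d\,\log(2N)}{m(B)}}.$$
*If also $B\le d^{1-\delta}$, then $\varepsilon^*(B)=\Theta\big(\min\{1,\sqrt{\log d/m(B)}\}\big)$.*

The proofs are in the appendices. For the lower bounds, we construct a distribution in which the top $D-1$ levels of the tree are forced, and one hidden attribute is slightly better than the others at the last level. Its advantage disappears if any of the $D$ attributes involved is averaged out. Call a row *local* if one machine holds all $D$ of these entries, and *split* otherwise.

The argument then has three parts. (1) By counting, few machines have many local rows. (2) If no machine has enough local rows to recognize the hidden attribute, its messages are spread over all candidates, and only about $B/d$ bits concern the right one. (3) All the split rows together are worth $O(B)$ samples, however they are divided among the machines.

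We now discuss how the parameters affect these results.

1. *Number of machines $M$:* Keep the memory per machine fixed and let $B\le d^{1-\delta}$. Adding machines does not improve the order of the worst-case error of a data-parallel algorithm. Under the optimal layout, the error decreases as $M^{-1/(2D)}$.

2. *Depth $D$:* The gain in sample size is $\sqrt M$ at depth two, and it shrinks as the depth grows. For deep trees, the theorems say that the layout used by PV-Tree is within a small power of $M$ of the best one when $B\le\min\{n,d^{1-\delta}\}$.

3. *Budget $B$:* Further communication does not help until $B$ approaches $d$ or $nM^{1/D}$. The sequential error $O(\sqrt{\log d/N})$ requires $m(B)\ge cN/\log d$. When $M\ge C\log^2d$, this forces $B\ge c\min\{N,Md\}/\log^2d$. Up to logarithms, that is the cost of the cheaper of the two classical algorithms.

4. *Gap between attributes:* The upper bounds assume no gap. If the best attribute leads by more than $\varepsilon$, an $\varepsilon$-greedy tree selects it. Our hard distributions have a unique best attribute at the critical node, so the lower bounds also apply to identifying that attribute.

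The lower bounds do not come from insisting on greedy splits. They also hold for the quality of the final model, and for boosting. The impurity of a tree is the sum of $\Phi$ over its leaves.

**Theorem 4.4.** *The lower bounds in Theorems 4.2 and 4.3 remain true if the required output is changed to either of the following.*

*(i) A tree of depth $D$ whose impurity is at most $\varepsilon$ above that of an exactly greedy tree.*

*(ii) A weighted sum $F$ of $D$ decision stumps whose loss $\mathbb E e^{-YF(X)}$, for labels $\pm1$, is at most $\varepsilon$ above the loss of $D$ rounds of AdaBoost [Freund and Schapire 1997] run on $P$.*

*Ties in the reference algorithms may be broken arbitrarily.*

## 5 Comparison with Other Parallel Decision Trees

Table 1 collects the bounds for small budgets. Each upper limit applies to every algorithm on the given layout. The first row is of the same kind as the bounds of Shamir [2014] and Braverman et al. [2016]. The comparison is theoretical, and we have not run experiments.

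**Table 1:** Worst-case effective sample size at fixed depth $D$.

| Layout | Algorithm | Bits | Effective sample size |
|---|---|---|---|
| Data-parallel | Any, including PV-Tree | $B\le d^{1-\delta}$ | $O(n)$ |
| Attribute-parallel, or any other grid | Any | $B\le d^{1-\delta}$ | $O(B)$ |
| Affine | AV-Tree | $O(M^{1/D}\log(Nd))$ | $\Omega(nM^{1/D})$ |
| Any | Any | $B\le d^{1-\delta}$ | $O(B+nM^{1/D})$ |

## 6 Conclusions

We have determined the trade-off between communication and accuracy for parallel decision trees of fixed depth, over all balanced partitions of the training matrix. With little communication, $M$ machines are worth $M^{1/D}$ times one machine, and AV-Tree attains this rate.

The constants in our bounds depend exponentially on $D$, and a logarithmic gap remains for $B>d^{1-\delta}$. The lower bounds do not cover replicated or coded storage. For boosting we prove only a lower bound. These cases are left open.

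## 7 Appendices

We write $n_0=nM^{1/D}$. The transcript of a protocol is $\Pi$, and $P_\Pi$ is its law when the input has law $P$. We use four standard facts.

- **(F1)** In a deterministic protocol, the inputs that produce a given transcript form a product set. Hence independent inputs stay independent given $\Pi$. The entropy of $\Pi$ is at most $B$.
- **(F2)** If $U$ and $W'$ are independent given $W$, then $I(U;\Pi\mid W)\le I(U;\Pi\mid W,W')$. In particular, $\sum_l I(U_l;\Pi)\le I((U_l)_l;\Pi)$ for independent $U_l$.
- **(F3)** For every event $E$, $\;P(E)\log(1/Q(E))\le \mathrm{KL}(P\|Q)+\log2$.
- **(F4)** If $f-\mathbb E_Qf$ is sub-Gaussian under $Q$ with variance proxy $\sigma^2$, then $(\mathbb E_Pf-\mathbb E_Qf)^2\le2\sigma^2\,\mathrm{KL}(P\|Q)$.

### 7.1 Theorem 4.1 and its Proof

**Lemma 7.1.** *Fix at most $d$ sets of $m$ rows each. With probability at least $1-1/d$, every empirical gain computed from any of these sets, at any node of depth less than $D$, is within $C\sqrt{\log d/m}$ of the true gain.*

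**Proof.** Consider the events $O$, $O\cap\{Y=0\}$ and $O\cap\{Y=1\}$ for nodes of depth at most $D$. There are at most $3(2bd+1)^D$ of them. Let $\eta=C\log d/m$. By Bernstein's inequality and a union bound, with probability at least $1-1/d$, all their true and empirical probabilities satisfy
$$|\hat p-p|\le\sqrt{2p\eta}+\eta.$$
This implies $|\sqrt{\hat p}-\sqrt p|\le3\sqrt\eta$. Indeed, if $p\ge\eta$ we divide by $\sqrt p$, and otherwise we use $|\sqrt{\hat p}-\sqrt p|\le\sqrt{|\hat p-p|}$.

Put $p_y=P(O\cap\{Y=y\})$. For the variance gain, $\Phi(O)=p_0p_1/(p_0+p_1)$, which is $2$-Lipschitz in each $\sqrt{p_y}$. For the information gain, $\Phi(O)=h(p_0)+h(p_1)-h(p_0+p_1)$, where $h(p)=-p\log p$ is $2$-Lipschitz in $\sqrt p$ on $[0,1]$. A gain is a signed sum of three impurities. $\Box$

**Proof of Theorem 4.1.** If $M<2^{D+1}$, then $n\ge n_0/3$ and Lemma 7.1 applies directly. Assume $M\ge2^{D+1}$.

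We first check that the placement fits. There are $(q^D-1)/(q-1)\le2q^{D-1}$ parallel classes, with $q$ hyperplanes each. So we use at most $2q^D\le M$ machines and at most $nq^D\le N$ rows. Since $q^D\le d$, each point carries at most $2d/q^D$ attributes, and each hyperplane at most $2d/q$. A machine therefore stores at most $(nq/2)(2d/q)=nd$ entries. No entry is stored twice, because parallel hyperplanes are disjoint and different classes use different rows.

Bertrand's postulate gives $q\ge\frac12(M/2)^{1/D}$, so $m\ge nq/3\ge cn_0$. Suppose the event of Lemma 7.1 holds for the row groups, with deviation $\epsilon_0$. At any node, the best split belongs to at least one of the $q+1$ voters. The largest report is thus at least the best gain minus $\epsilon_0+1/m$. The true gain of the accepted split is at least its report minus $\epsilon_0+1/m$. Hence the tree is $2(\epsilon_0+1/m)$-greedy.

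There are fewer than $2^D$ internal nodes, and each uses $q+1$ messages of $O(\log(Nd))$ bits. $\Box$

### 7.2 Theorem 4.2 and its Proof

We construct the hard distributions, prove the three parts described in Section 4, and then combine them.

**Step 1: The hard distributions.** We use two values of each attribute, and write attributes and labels as $\pm1$. Put $k=D-1$. For a set $A$ of $k$ attributes, define $Q_A$ as follows. The label is uniform. Given $Y$, the attributes are independent, and $X_l=Y$ with probability $3/4$ for $l\in A$ and $5/8$ for $l\notin A$. Let
$$\psi(x,y)=\frac{2x-y}{3(2-y)},\qquad \zeta(x,y)=\begin{cases}3/5,&x=y,\\-1,&x\ne y.\end{cases}$$
Thus $\psi(1,y)=1/3$, $\psi(-1,1)=-1$ and $\psi(-1,-1)=-1/9$. Both functions are bounded by $1$ in absolute value. Under $Q_A$ and given $Y$, the variable $\psi(X_l,Y)$ has mean zero for $l\in A$, and $\zeta(X_l,Y)$ has mean zero for $l\notin A$. For $j\notin A$ and $|\beta|\le1/6$, define $P_{A,j}$ by
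$$\frac{dP_{A,j}}{dQ_A}=1+\beta\,\zeta(X_j,Y)\prod_{l\in A}\psi(X_l,Y).\tag{1}$$
Then $\mathrm{KL}(P_{A,j}\|Q_A)\le\chi^2(P_{A,j}\|Q_A)\le\beta^2$. The zero means give the following property.

$(\ast)$ If a set of attributes omits a member of $A\cup\{j\}$, its joint law with $Y$ is the same under $P_{A,j}$ and $Q_A$.

**Lemma 7.2.** *There is a constant $c_1>0$ such that, if $\beta>0$ and $\varepsilon<c_1\beta$, every $\varepsilon$-greedy tree for $P_{A,j}$ uses attribute $j$.*

**Proof.** Let $O$ be a node that fixes the values of some attributes in $A$. Let $\Gamma_O(\tau)$ be the gain of an attribute that, given $O$ and $Y$, equals $Y$ with probability $(1+\tau)/2$. The impurity of a node is concave in its two label masses, and the masses of the children are affine in $\tau$. So $\Gamma_O$ is convex. Since $\Gamma_O(0)=0$, the ratio $\Gamma_O(\tau)/\tau$ is nondecreasing.

Both labels have positive mass in $O$ and $\varphi$ is strictly concave, so $\Gamma_O(1/4)>0$. The label masses of such nodes range over a finite set that depends only on $D$. Hence $\Gamma_O(1/4)\ge\gamma_0$ for a constant $\gamma_0>0$. Put $c_1=3^{1-k}\gamma_0$.

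Suppose $O$ fixes fewer than $k$ attributes. By $(\ast)$, an unused attribute of $A$ has gain $\Gamma_O(1/2)\ge2\Gamma_O(1/4)$, and every other split has gain at most $\Gamma_O(1/4)$. Since $\varepsilon<\gamma_0$, induction shows that every path of the tree begins by querying all of $A$.

Now consider the node $O$ at depth $k$ where all attributes in $A$ equal $1$. Given $O$ and either label, (1) shows that $X_j=Y$ with probability $\frac58(1+\frac35\beta3^{-k})$. This corresponds to $\tau=\frac14(1+3^{1-k}\beta)$. So attribute $j$ has gain at least $\Gamma_O(1/4)+c_1\beta$, while every other attribute has gain at most $\Gamma_O(1/4)$. $\Box$

**Step 2: Counting local rows.** From now on $(A,j)$ is uniformly random, and $n_i=n_i(A\cup\{j\})$. A row is *local to machine $i$* if it is counted in $n_i$. It is *split* if it is local to no machine.

**Lemma 7.3.** *For every layout and every $t>0$, $\;\mathbb E\,\#\{i:n_i\ge t\}\le(n_0/t)^D$.*

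**Proof.** There are at most $nd/t$ columns in which machine $i$ holds at least $t$ entries. If $n_i\ge t$, all $D$ columns of $A\cup\{j\}$ are among them. This has probability at most $(n/t)^D$. Sum over the $M$ machines. $\Box$

Taking $t=2n_0$ shows that $\nu\le2n_0$. In a grid with $M_2\ge2$, all $D$ columns fall in one block with probability at most $M_2^{1-D}\le1/2$, so $\nu=0$. The data-parallel layout has $\nu=n$.

**Step 3: Split rows.** For two machines and symmetric bits, the next lemma is due to Hadar et al. [2019], with a sharp constant. The single-pair argument follows that paper and Liu et al. [2017]. The conditioning is of the type used by Barak et al. [2010]. What we add is the treatment of an arbitrary pattern of pairs among many machines.

**Lemma 7.4.** *Under $P$, let $(U_r,V_r)$ be finitely many independent pairs of binary variables. Under $Q$, let all these variables be independent, with the same marginals. Suppose the density of each pair under $P$ with respect to $Q$ lies in $[1-\beta,1+\beta]$, where $0\le\beta\le1/6$. For each $r$, give $U_r$ and $V_r$ to two different machines, which may depend on $r$. Then every deterministic $B$-bit protocol satisfies*
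$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le72\beta^2B.$$

**Proof.** All mutual informations are taken under $P$. Name the members of each pair so that $U_r$ is on the machine with the smaller index. Let $R_i$ be the set of $r$ for which machine $i$ holds $V_r$, and let $U^{(i)}$ collect the $U$-variables that it holds. Its input is $X^{(i)}=(U^{(i)},V_{R_i})$. The inputs $X^{(<i)}$ of the earlier machines include $U_{R_i}$.

*Reduction to single pairs.* The divergence between the two input laws is $\sum_rI(U_r;V_r)$. By (F1), the inputs are independent under $Q$ given $\Pi$. The divergence of a joint law from a product law is at least its divergence from the product of its own marginals. The chain rule therefore gives
$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le\sum_rI(U_r;V_r)-\sum_iI(X^{(i)};X^{(<i)}\mid\Pi).$$
For $r\in R_i$, put
$$\Lambda_r=\big(U^{(i)},\;(U_{r'})_{r'\in R_i,\,r'<r},\;(V_{r'})_{r'\in R_i,\,r'>r}\big).$$
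Using the chain rule and dropping nonnegative terms, we get
$$I(X^{(i)};X^{(<i)}\mid\Pi)\ge I(V_{R_i};U_{R_i}\mid\Pi,U^{(i)})\ge\sum_{r\in R_i}I(U_r;V_r\mid\Pi,\Lambda_r).$$
Since $\Lambda_r$ is independent of $(U_r,V_r)$, it follows that
$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le\sum_r\Delta_r,\qquad \Delta_r=I(U_r;V_r\mid\Lambda_r)-I(U_r;V_r\mid\Pi,\Lambda_r).\tag{2}$$

*A single pair.* Fix $r\in R_i$ and a value of $\Lambda_r$. Regard machine $i$ as one party and all other machines as a second party. In every pair other than $r$, the variables that remain unfixed belong to one party only. They act as independent private randomness, so we have a two-party protocol on $(U,V)=(U_r,V_r)$.

We use the identity
$$I(U;V)-I(U;V\mid\Pi)=I(U;\Pi)+I(V;\Pi)-I(U,V;\Pi)$$
and expand the right side bit by bit. Suppose that the holder of $U$ writes the bit $Z$ after the prefix $\pi$. The other case is symmetric. Given $\pi$, the variables $Z-U-V$ form a Markov chain. So this bit contributes $I(V;Z\mid\pi)$ to the right side, and it contributes $I(U;Z\mid\pi)$ to $I(U,V;\Pi)$.

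The probability of $\pi$ given $(u,v)$ is a function of $u$ times a function of $v$. Hence there is a probability vector $g$ such that, for every $u$ consistent with $\pi$,
$$\frac{1-\beta}{1+\beta}\,g(v)\le P(v\mid u,\pi)\le\frac{1+\beta}{1-\beta}\,g(v).$$
If only one value of $u$ is consistent with $\pi$, both contributions vanish. Otherwise, the two conditional laws of $V$ differ at $v$ by at most $4\beta g(v)/(1-\beta^2)$, and $P(v\mid\pi)\ge\frac57g(v)$. Write $p=P(U=1\mid\pi)$ and $p_z=P(U=1\mid\pi,Z=z)$. Then
$$\chi^2\big(P_{V\mid\pi,z}\|P_{V\mid\pi}\big)\le\frac75\Big(\frac{4\beta}{1-\beta^2}\Big)^2(p_z-p)^2\le24\beta^2(p_z-p)^2.$$
Using $\mathrm{KL}\le\chi^2$ on the left and Pinsker's inequality on the right, we obtain $I(V;Z\mid\pi)\le12\beta^2I(U;Z\mid\pi)$. Summing over bits and averaging gives
$$\Delta_r\le12\beta^2I(U_r,V_r;\Pi\mid\Lambda_r)=12\beta^2(\Delta_r+J_r),$$
where $J_r=I(U_r;\Pi\mid V_r,\Lambda_r)+I(V_r;\Pi\mid U_r,\Lambda_r)$. Since $12\beta^2\le1/3$, we conclude that $\Delta_r\le18\beta^2J_r$.

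*Summation.* By (F2), we may add all of $V_{R_i}$ to the conditioning in the first term of $J_r$, and all of $U_{R_i}$ in the second. The chain rule, in increasing and decreasing order of $r$ respectively, gives
$$\sum_{r\in R_i}J_r\le I(U_{R_i};\Pi\mid U^{(i)},V_{R_i})+I(V_{R_i};\Pi\mid U^{(i)},U_{R_i})\le2I\big((U_r,V_r)_{r\in T_i};\Pi\big),$$
where $T_i$ is the set of pairs with a member on machine $i$. Let $a_r=I\big(U_r,V_r;\Pi\mid(U_{r'},V_{r'})_{r'<r}\big)$. By (F2), the last expression is at most $2\sum_{r\in T_i}a_r$. Each pair lies in exactly two sets $T_i$, and $\sum_ra_r\le B$. Hence $\sum_rJ_r\le4B$, and (2) proves the lemma. $\Box$

**Step 4: Local rows.** The next lemma plays the role of the distributed data processing inequality of Braverman et al. [2016], which builds on Jayram [2009]. We prove the form that we need directly.

**Lemma 7.5.** *Under $Q$, let the inputs of the machines be independent, and let $W_i$ be a part of the input of machine $i$. Let $P$ have density $\prod_iL_i$ with respect to $Q$, where*
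$$L_i=\prod_{r=1}^{m_i}(1+\beta\xi_{ir}),\qquad|\beta|\le1/6.$$
*Assume that the $\xi_{ir}$ are functions of $W_i$ with values in $[-1,1]$, and are independent and centered under $Q$. Suppose $s_i=\beta^2m_i\le s$ for all $i$, and $\log T\ge\max\{1,s\}$. Then every deterministic protocol satisfies*
$$\mathrm{TV}(P_\Pi,Q_\Pi)\le2\sum_iTe^{-(\log T)^2/(2s_i)}+CT(\sqrt s+s)\Big(\sum_iI_Q(W_i;\Pi)\Big)^{1/2}.$$
*Terms of the first sum with $s_i=0$ are read as zero.*

**Proof.** Expectations are under $Q$. Put $\Xi_i=\beta\sum_r\xi_{ir}$, $f_i=\min\{L_i,T\}$ and $p_i=1-\mathbb Ef_i$. For $\lambda\ge1$, Hoeffding's lemma gives
$$p_i\le T^{1-\lambda}\,\mathbb EL_i^\lambda\le T^{1-\lambda}\,\mathbb Ee^{\lambda\Xi_i}\le T^{1-\lambda}e^{\lambda^2s_i/2}.$$
With $\lambda=(\log T)/s_i$, this is $Te^{-(\log T)^2/(2s_i)}$. If $\sum_ip_i>1/2$, the lemma is trivial. Otherwise put $\ell_i=f_i/(1-p_i)$, and let $P'$ have density $\prod_i\ell_i$. The densities of $P$ and $P'$ both dominate $\prod_if_i$, so $\mathrm{TV}(P,P')\le\sum_ip_i$.

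We have $|f_i-1|\le T|\log L_i|\le T(|\Xi_i|+s)$, and $\Xi_i$ is sub-Gaussian with variance proxy $s$. Hence $\ell_i-1=(f_i-\mathbb Ef_i)/(1-p_i)$ is sub-Gaussian with variance proxy $\sigma^2=CT^2(\sqrt s+s)^2$. Let $g_i=\mathbb E[\ell_i\mid\Pi]$. Applying (F4) to the law of $W_i$ given $\Pi$ yields
$$\rho:=\sum_i\mathbb E(g_i-1)^2\le2\sigma^2\sum_iI_Q(W_i;\Pi).$$

By (F1), $dP'_\Pi/dQ_\Pi=\prod_ig_i$, and $\mathbb Eg_ig_{i'}=\mathbb E\ell_i\ell_{i'}=1$ for $i\ne i'$. So the variables $g_i-1$ are orthogonal, and $\mathbb E|\sum_i(g_i-1)|\le\sqrt\rho$. Outside an event of probability at most $4\rho$, every $g_i$ is at least $1/2$. There, the inequalities $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ and $e^x\ge1+x$ give
$$\prod_ig_i\ge1+\sum_i(g_i-1)-\sum_i(g_i-1)^2.$$
Therefore
$$\mathrm{TV}(P'_\Pi,Q_\Pi)=\mathbb E\Big(1-\prod_ig_i\Big)_+\le\min\{1,\,5\rho+\sqrt\rho\}\le6\sqrt\rho.\qquad\Box$$

**Step 5: Combining the bounds.**

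**Proposition 7.6.** *There is a constant $\kappa>0$ with the following property. Fix a layout and a $B$-bit protocol that outputs a list of at most $2^D$ attributes. Draw $(A,j)$ uniformly and the rows from $P_{A,j}$. The list contains $j$ with probability at most $0.6$ in each of these cases:*

*(a) $B\le d^{1-\delta}$ and $\beta^2(\nu+B)\le\kappa\log d$;*

*(b) $\beta^2\big(B+n_0(1+B/d)^{1-1/D}\big)\le\kappa$;*

*(c) $\beta^2N\le\kappa\log d$.*

*For the data-parallel layout, $\nu+B$ may be replaced by $n$ in (a).*

**Proof.** By fixing the coins, we may assume that the protocol is deterministic. For given $(A,j)$, we compare several laws of the data set, each with independent rows.

- Under $\mathbf P$, all rows follow $P_{A,j}$.
- Under $\mathbf Q$, all rows follow $Q_A$.
- Under $\mathbf P^t$, the rows local to machines with $n_i\le t$ follow $P_{A,j}$, and the others follow $Q_A$.

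Thus $\mathbf P^\infty$ differs from $\mathbf P$ only on the split rows. Since $\mathbf Q$ does not depend on $j$, the success probability under $\mathbf Q$ is at most $2^D/(d-k)$.

*Split rows.* In each split row $r$, choose $l(r)\in A$ such that the entries $(r,l(r))$ and $(r,j)$ are on different machines. Condition on all the data except these pairs. By $(\ast)$, the conditioning variables have the same law under $\mathbf P$ and $\mathbf P^\infty$. By (1) and the zero means of $\psi$ and $\zeta$, the conditional laws of the pairs satisfy the hypotheses of Lemma 7.4 with parameter $|\beta|$. Convexity of the divergence gives
$$\mathrm{KL}(\mathbf P_\Pi\|\mathbf P^\infty_\Pi)\le72\beta^2B.\tag{3}$$

*Local rows.* Fix $A$, and condition on the labels and the columns in $A$. These have the same law under $\mathbf Q$ and $\mathbf P^t$. Under $\mathbf Q$, all remaining entries are now independent. Let $W_{ij}$ be the entries of column $j$ on machine $i$. By (F1) and (F2),
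$$\sum_{j\notin A}\sum_iI_{\mathbf Q}(W_{ij};\Pi)\le B.$$
Apply Lemma 7.5 with $W_i=W_{ij}$ and $s=\beta^2t$, taking $m_i=n_i$ if $n_i\le t$ and $m_i=0$ otherwise. Then average over $j$, the conditioning and $A$. By Jensen's inequality, whenever $\log T\ge\max\{1,s\}$,
$$\mathbb E\,\mathrm{TV}(\mathbf P^t_\Pi,\mathbf Q_\Pi)\le2\,\mathbb E\sum_{i:\,n_i\le t}Te^{-(\log T)^2/(2\beta^2n_i)}+CT(\sqrt s+s)\sqrt{B/d}.\tag{4}$$

*Case (a).* Take $t=\nu$ and $T=d^{\delta/4}$. For small $\kappa$ we have $s\le\kappa\log d\le\log T$, and the first term in (4) is at most
$$2Md^{\delta/4-\delta^2/(32\kappa)}\le1/d.$$
The second term is at most $Cd^{-\delta/4}\log d$.

Let $E$ be the event that $\max_in_i\le\nu$ and the list contains $j$. When $\max_in_i\le\nu$, we have $\mathbf P^\nu=\mathbf P^\infty$. So if $(A,j)$ is uniform and the data follow $\mathbf P^\infty$, then $E$ has probability at most $d^{-\delta/5}$ for large $d$. Apply (F3) and (3) to the joint laws of $(A,j,\Pi)$. Under $\mathbf P$, the probability of $E$ is at most
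$$\frac{72\kappa\log d+\log2}{(\delta/5)\log d}\le0.1.$$
The event $\max_in_i>\nu$ has probability at most $1/2$, which proves (a). The data-parallel layout has no split rows. There $\mathbf P=\mathbf P^\infty$, and no bound on $\beta^2B$ is needed.

*Case (b).* Put $K=1+B/d$, $t=n_0K^{-1/D}$ and $\mu=tK$. Then $t\le n_0\le\mu$ and $\beta^2\mu\le\kappa$. Integrating the bound of Lemma 7.3 gives
$$\mathbb E\sum_{i:\,n_i>t}n_i\le t\Big(\frac{n_0}t\Big)^D+\int_t^\infty\Big(\frac{n_0}x\Big)^Ddx\le2\mu,\qquad \mathbb E\sum_{i:\,n_i\le t}n_i^{D+1}\le(D+1)\,n_0^D\,t.$$
Each row contributes divergence at most $\beta^2$. So the first estimate and Pinsker's inequality give $\mathbb E\,\mathrm{TV}(\mathbf P^\infty,\mathbf P^t)\le\sqrt\kappa$. By (3), $\mathrm{TV}(\mathbf P_\Pi,\mathbf P^\infty_\Pi)\le6\sqrt\kappa$.

Now use (4) with $T=e$. Since $e^{-1/(2x)}\le Cx^{D+1}$, the second estimate bounds the first term of (4) by $C\kappa^{D+1}$. The second term is at most $C\sqrt{\beta^2tK}\le C\sqrt\kappa$. The success probability is therefore at most $2^D/(d-k)+C\sqrt\kappa\le0.6$.

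*Case (c).* We have $\mathrm{KL}(\mathbf P\|\mathbf Q)\le\beta^2N$. By (F3), the success probability is at most $(\kappa\log d+\log2)/\log((d-k)/2^D)\le0.6$. $\Box$

**Proof of Theorem 4.2.** Take $\beta=\min\{1/6,\sqrt{\kappa\log d/(\nu+B)}\}$, with $n$ in place of $\nu+B$ for the data-parallel layout. Suppose a protocol has error less than $c_1\beta$. By Lemma 7.2, the list of attributes in its tree contains $j$ with probability at least $2/3$. This contradicts Proposition 7.6(a). The claims about $\nu$ were proved in Step 2. $\Box$

### 7.3 Theorem 4.3 and its Proof

**Proof of the lower bounds.** We combine Lemma 7.2 with Proposition 7.6, each time taking the largest permitted $\beta\le1/6$. If $m(B)=N$, case (c) gives $\varepsilon^*(B)\ge c\min\{1,\sqrt{\log d/N}\}$, which implies both lower bounds. Otherwise, case (b) gives $\varepsilon^*(B)\ge c/\sqrt{m(B)}$. If in addition $B\le d^{1-\delta}$, the sharper bound follows from Theorem 4.2, since $\nu+B\le2m(B)$.

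**Proof of the upper bounds.** We use AV-Tree and two more protocols. In each, every split is scored on a set of $m$ rows, so Lemma 7.1 gives error $C\sqrt{\log d/m}$ as before.

*Attribute-parallel training on a subsample.* Take $m=\lfloor\min\{N/2,B/2^{D+1}\}\rfloor$ rows, and divide their columns as evenly as possible among the machines. Each machine stores at most $2md/M\le nd$ of these entries. At each node, every machine nominates a split with its rounded score. The winner then posts the side on which each of the $m$ rows falls. The total cost is at most $2^D(m+CM\log(Nd))\le B$, and $m\ge c\min\{N,B\}$.

*AV-Tree with teams.* Let $1\le K\le M$ be an integer. If $M<2^{D+1}K$, use one team of $K$ machines with $n$ complete rows each. Otherwise, take the largest prime $q$ with $2q^DK\le M$. Assign a team of $K$ machines to each hyperplane, and $K\lfloor nq/2\rfloor$ rows to each parallel class. The members of a team share these rows equally. The count in Section 7.1 shows that this placement fits. In both cases a team has
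$$m\ge cnK(M/K)^{1/D}=cn_0K^{1-1/D}$$
rows. At each node, the members of the voting teams post their histograms. These consist of at most $CKd$ counts, so the total cost is at most $CKd\log(2N)$.

Choose $K=\min\{M,\lfloor cB/(d\log(2N))\rfloor\}$, and use AV-Tree itself if this is zero. Within the budget, we obtain
$$m\ge\frac{c}{\log(2N)}\min\big\{N,\;n_0(1+B/d)^{1-1/D}\big\}.$$
The better of this protocol and the attribute-parallel one has $m\ge c\,m(B)/\log(2N)$.

If $B\le d^{1-\delta}$, then $m(B)\le\min\{N,B\}+2n_0$. The better of AV-Tree and the attribute-parallel protocol then has $m\ge c\,m(B)$. Finally, every tree is $1$-greedy. $\Box$

### 7.4 Theorem 4.4 and its Proof

Proposition 7.6 applies to any list of at most $2^D$ attributes and to either sign of $\beta$. It therefore suffices to show that, when $\varepsilon<c|\beta|$, every acceptable output uses attribute $j$.

**Proof for trees.** Let $\beta>0$ and fix $l\notin A\cup\{j\}$. Let $\Phi_0$ be the total impurity of the partition by $(X_A,X_l)$. By the proof of Lemma 7.2, an exactly greedy tree first queries all of $A$. At each node of depth $k$, it then gains at least as much as $X_l$ would, and at one node it gains at least $c_1\beta$ more. Its impurity is at most $\Phi_0-c_1\beta$.

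A tree that does not use $j$ has the same impurity under $P_{A,j}$ and $Q_A$. Under $Q_A$, we can simulate its leaf from $(X_A,X_l)$ and independent coins. Answer repeated queries consistently, and answer queries to new attributes as follows.

- A query in $A$ receives an unused coordinate of $X_A$.
- The first query outside $A$ receives $X_l$.
- A later query outside $A$ receives an unused coordinate of $X_A$, flipped with probability $1/4$. This answer equals $Y$ with probability $5/8$.

A path makes at most $k+1$ new queries, of which at most $k$ are in $A$. So at most $k$ coordinates of $X_A$ are needed. The simulated leaf has the correct joint law with $Y$. By concavity of $\varphi$, the impurity of the tree is at least $\Phi_0$. $\Box$

**Proof for boosting.** Give $\beta$ the sign $(-1)^k$. In each round, AdaBoost selects the stump $f$ with the largest edge $\gamma$, which is the mean of $Yf(X)$ under weights proportional to $e^{-YF(X)}$. The round multiplies the loss by $\sqrt{1-\gamma^2}$.

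Under $Q_A$, the label and the variables $X_lY$ are independent. A round on $X_l$ makes $X_lY$ uniform under the new weights and leaves the other variables unchanged. By $(\ast)$, the first $k$ rounds under $P_{A,j}$ therefore select the members of $A$, each with edge $1/2$.

We have $\mathbb E_{Q_A}[X_jY\zeta(X_j,Y)\mid Y]=3/4$. The mean of $\psi(x,y)$ over uniform $x$ is $-1/3$ for $y=1$ and $1/9$ for $y=-1$. So in round $D$, the edge of $X_j$ is
$$\frac14+\frac{3\beta}8\Big(\big(-\tfrac13\big)^k+\big(\tfrac19\big)^k\Big)\ge\frac14+\frac{3^{-k}|\beta|}4.$$
The loss of AdaBoost is thus at most $\mathcal L_0-c|\beta|$, where $\mathcal L_0=(3/4)^{k/2}(15/16)^{1/2}$.

Now let $F$ depend only on a set $S$ of at most $D$ attributes, with $j\notin S$. By $(\ast)$ and the inequality of arithmetic and geometric means,
$$\mathbb Ee^{-YF(X)}\ge\sum_{x_S}\sqrt{Q_A(x_S\mid Y=1)\,Q_A(x_S\mid Y=-1)}=\Big(\frac34\Big)^{|S\cap A|/2}\Big(\frac{15}{16}\Big)^{|S\setminus A|/2}\ge\mathcal L_0.\qquad\Box$$
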